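# Coverage Caps the Horizon: Minimax Corruption Rates for Offline Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) when an adversary distorts the transition probabilities during data collection, in the likelihood-ratio model of Ye, He, Gu and Zhang (2024). With $T$ trajectories of length $H$, uniform coverage $\kappa$, and a corruption budget $C$ at each stage, their bounds place the cost of corruption between $C/(T\kappa)$ and $HC/(T\kappa)$. We ask whether the existence of well-covering trajectories itself limits how errors accumulate across stages. It does. Up to absolute constants, the minimax multiplier of $C/(T\kappa)$ is $\min\{H,\sqrt{H/\kappa},\kappa^{-2}\}$ for linear MDPs, throughout the range where the earlier upper bound is nontrivial. For tabular MDPs with $A$ actions it is $\min\{H^{1/3},1/(A\kappa)\}$. Both multipliers eventually stop growing with $H$, although every stage has its own kernel and its own budget. For arbitrary model classes the multiplier is $H$. Our algorithms need neither $C$ nor a bound on the likelihood ratios between models.

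## 1 Introduction

A model-based learner estimates the transitions of a Markov decision process (MDP) and plans in the estimate. If the data were tampered with, every estimated transition may be biased. The usual analysis bounds the bias at each stage and adds the $H$ bounds.

Ye et al. (2024) follow this route for an adversary who pays for the relative change it makes to a transition distribution. Under uniform coverage, their offline upper and lower bounds differ by a factor of $H$. They leave the gap open and suggest that it comes from the coverage coefficient, which is of order at most $1/H$ in their hard instances.

We look at coverage from another side. It is normally treated as a measure of how informative the data are. When the data are trajectories, it also constrains the environment, because the trajectories must remain spread out at every stage. This raises our question:

> *Can an MDP that is well covered by trajectories be sensitive to corruption at all of its stages?*

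For linear and tabular MDPs it cannot. A relative distortion matters only at a transition whose outcomes have different values. Such transitions drive the values of independent trajectories apart, while coverage forces the trajectories to keep meeting. Since values are bounded, the two cannot continue together for long.

**Contributions.** Write the minimax cost of corruption as $\Gamma\cdot C/(T\kappa)$. The previous bounds give $1\lesssim\Gamma\lesssim H$, up to logarithms.

- For linear MDPs with $HC\le T\kappa$, we prove that $\Gamma$ is of order
$$\Gamma_{\rm lin}=\min\{H,\ \sqrt{H/\kappa},\ \kappa^{-2}\}$$
(Theorems 4.2 and 4.3). The upper bound rests on a variation inequality that involves neither the horizon nor the number of states (Lemma 4.1).
- For tabular MDPs, we prove that $\Gamma$ is of order
$$\Gamma_{\rm tab}=\min\{H^{1/3},\ 1/(A\kappa)\},$$
for every $C$ until the cost reaches a constant (Theorems 5.1 and 5.2). Unweighted maximum likelihood attains this rate.
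- For arbitrary model classes, we show that the factor $H$ is necessary (Proposition 4.4).

The lower bounds are worst-case over the dimension or the number of states, on which the corruption terms of our upper bounds do not depend.

**Notation.** We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. We write $z=(x,a)$ and $Pf(z)=\sum_yP(y|z)f(y)$. For real random variables, $W_1(X,Y)$ is the Wasserstein distance between their laws. It equals both the supremum of $\mathbb E\psi(X)-\mathbb E\psi(Y)$ over 1-Lipschitz $\psi$ and the $L_1$ distance between the distribution functions.

## 2 Related Work

**Corruption-Robust RL.** Online RL with corrupted transitions is studied by Lykouris et al. (2021) and Wei et al. (2022). Offline guarantees under other corruption measures appear in Zhang et al. (2022), Ye et al. (2023) and Tran et al. (2025). The closest work is Ye et al. (2024), from which we take the corruption measure and the coverage condition. Relative transition errors also arise from confounding, where Kausik et al. (2022) obtain upper and lower bounds with a similar gap of $H$.

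**Horizon-Free RL.** Ren et al. (2021), Zhang et al. (2024) and Zhou et al. (2026) remove polynomial horizon factors from the statistical error by using one kernel at all stages. Our kernels vary with the stage, and our results concern the bias. The density-ratio condition in Lemma 4.1 is a form of the transition concentrability of Xie and Jiang (2021). Our pairwise tests follow the minimum-distance tradition (Devroye and Lugosi, 2001; Sun et al., 2019), and our tabular analysis uses the total-variance method of Azar et al. (2013).

**Martingale Variation and Branching Programs.** A bounded martingale of length $H$ can have expected variation of order $\sqrt H$ (Mertens and Zamir, 1977). Length-independent bounds are known for branching programs that are regular or have no rare states (Braverman et al., 2014; see also Brody and Verbin, 2010). Lemma B.1 is a relative of those bounds. Lemma 4.1 allows arbitrarily many, arbitrarily rare states, as linear MDPs require. The exponent $1/3$ appeared as the threshold of the coin problem in Braverman, Garg and Zamir (2021), which suggested the tabular rate to us.

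## 3 Preliminaries

The MDP has finite state sets $\mathcal X^1=\{x^1\},\mathcal X^2,\dots,\mathcal X^H$, a set of $A$ actions, and kernels $P_*^h$ for $h<H$. Sums over stages run over $h<H$ unless stated otherwise. Rewards are known and nonnegative. They total at most $1$ along any path, from any state, that is possible under the true model $M_*$ or a candidate model.

We write $V_M^h$ for the optimal value function of a model $M$. The quantity $\mathrm{SubOpt}(\pi)=V_*^1(x^1)-V_\pi^1(x^1)$ is evaluated in the uncorrupted model.

The dataset $\mathcal D$ consists of $T$ trajectories, collected one after another by an arbitrary, possibly adaptive, rule. We write $\hat{\mathbb E}^h$ for the average over the samples $(z,y)=(z_t^h,x_t^{h+1})$, $t\in[T]$.

**Definition 3.1 (Corruption Level; Ye et al., 2024).** Having seen the history and $z_t^h$, the adversary chooses a distribution $P_t^h$, from which $x_t^{h+1}$ is drawn. It must satisfy
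$$|P_t^h(y)-P_*^h(y|z_t^h)|\le c_t^h\,P_*^h(y|z_t^h)\ \text{ for all }y,\qquad \sum_tc_t^h\le C\ \text{ for each }h.$$

A model is *linear* if each function $z\mapsto P^h(y|z)$ belongs to $\mathcal L^h=\{z\mapsto\theta^\top\phi^h(z)\}$, where the features $\phi^h$ are known. Tabular MDPs have one-hot features.

**Definition 3.2 (Coverage).** The coverage $\kappa(\mathcal D)$ is the largest $\kappa$ such that $\hat{\mathbb E}^h\ell^2\ge\kappa\|\ell\|_\infty^2$ for all $h$ and all $\ell\in\mathcal L^h$.

In the tabular case this is the smallest empirical frequency of a state-action pair. The coefficient $\mathrm{Cov}(\mathcal M,\mathcal D)$ of Ye et al. is defined by the same inequality for the functions $\ell(z)=\mathrm{TV}(P_M^h(\cdot|z),P_{M'}^h(\cdot|z))$, with $M,M'\in\mathcal M$.

The two notions agree for the class of all linear kernels, provided each next stage has at least two states. Indeed, evaluating $P_M-P_{M'}$ on an event that attains the largest total variation gives $\mathrm{Cov}\ge\kappa$. The two-outcome kernels $(\frac12+s\ell,\frac12-s\ell)$, for small $s$, give the converse.

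Finally, define the *deviation* $\mathrm{dev}(p,f)=\min_u\mathbb E_p|f-u|$. Its square is at most $\mathrm{Var}_pf$, and composing $f$ with a 1-Lipschitz map cannot increase it. Since $p'f-pf=\sum_y(p'-p)(y)(f(y)-u)$ for every $u$,
$$|p'-p|\le c\,p\quad\Longrightarrow\quad|p'f-pf|\le c\cdot\mathrm{dev}(p,f).\tag{1}$$

## 4 Offline RL in Linear MDPs

As in Ye et al., the learner is given a finite class $\mathcal M$ that contains $M_*$. In this section its members are linear.

### 4.1 Coverage Limits Variation

By (1), the damage done to a sample is proportional to its deviation. The next lemma bounds the total deviation over all stages. One should think of $Z_h$ as a state-action pair and $Y_h$ as the value of the next state. Then $W$ measures how far the values are from forming a martingale.

**Lemma 4.1 (Variation under Coverage).** Let $Y_0\in[0,1]$ be a constant. For $h=1,\dots,n$, let $(Z_h,Y_h)$ be finitely valued random variables with $Y_h\in[0,1]$ and
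$$\Pr(Y_h=y\mid Z_h)\le\Pr(Y_h=y)/\kappa\quad\text{for all }y.$$
Put $m_h=\mathbb E[Y_h|Z_h]$, $\ \sigma_h=\min_u\mathbb E[\,|Y_h-u|\mid Z_h]$ and $W=\sum_{h=1}^nW_1(Y_{h-1},m_h)$. Then
$$\sum_{h=1}^n\mathbb E\sigma_h^2\le1+2W,\qquad\sum_{h=1}^n\mathbb E\sigma_h\le\frac{12+48W}{\kappa}.$$

The lemma controls averages, but the adversary may spend its budget on the few samples of largest deviation. Our estimator therefore uses tests that discard those samples.

### 4.2 Algorithm: Least-Corruption Estimation

For a stage $h$ and an ordered pair of models $(M,M')$, let $f_u=|V_M^{h+1}-u|$ and
$$\rho^h(M,M')=\max_{u\in[0,1]}\|(P_M^h-P_{M'}^h)f_u\|_\infty.$$
Let $f$ be a maximizing $f_u$. For each $\tau\in\{1/T,2/T,\dots,1\}$, set
$$g(z)=(P_M^h-P_{M'}^h)f(z)\cdot\mathbf 1\{\mathrm{dev}(P_{M'}^h(\cdot|z),V_M^{h+1})\le\tau\}.$$
The resulting triples $(h,f,g)$ are the *tests*. There are at most $HT|\mathcal M|^2$ of them, and they do not depend on the data.

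Let $\iota=\log(3HT|\mathcal M|/\delta)$. A model with kernels $P$ *passes at level $\gamma\ge0$* if every test satisfies
$$\big|\hat{\mathbb E}^h[g(z)(f(y)-P^hf(z))]\big|\le\gamma\max_z|g(z)|\,\mathrm{dev}(P^h(\cdot|z),f)+\sqrt{\frac{\iota\,(\hat{\mathbb E}^hg^2+1/T)}T}.\tag{2}$$

**Algorithm 1 (Least-Corruption Estimation).**

1. For each $M\in\mathcal M$, compute the smallest level at which it passes, taking $\infty$ if there is none.
2. Let $\hat M$ be a model with the smallest level.
3. Return an optimal policy $\hat\pi$ of $\hat M$.

### 4.3 Suboptimality Bounds

**Theorem 4.2 (Upper Bound).** With probability at least $1-\delta$, Algorithm 1 satisfies, for $\kappa=\kappa(\mathcal D)$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim H\sqrt{\frac{\iota}{T\kappa}}+\Big(1+\frac{HC}T\Big)\frac{C}{T\kappa}\,\Gamma_{\rm lin}.$$

**Theorem 4.3 (Lower Bound).** Let $H\ge8$, $\kappa\le10^{-3}$, $T\kappa\ge4\log(2H/\kappa)$ and $HC\le T\kappa$. There are two linear MDPs with common features, a behavior policy, and adversaries of budget $C$ with the following property. For every learner, in one of the two MDPs, with probability at least $1/4$,
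$$\kappa(\mathcal D)\ge\kappa\qquad\text{and}\qquad\mathrm{SubOpt}(\hat\pi)\gtrsim\frac{C}{T\kappa}\,\Gamma_{\rm lin}.$$

The earlier bound $HC/(T\kappa)$ is nontrivial only when $HC\le T\kappa$. In that range our two corruption terms match. The multiplier grows linearly until $H=1/\kappa$, grows as a square root until $H=\kappa^{-3}$, and is constant afterwards. The statistical term has the same form as in Ye et al., without their likelihood-ratio factor.

The improvement uses coverage of the features. Coverage of the differences between candidate models is not enough.

**Proposition 4.4 (General Classes).** Under the numerical conditions of Theorem 4.3, there is a class $\mathcal M$ of two models for which the same statement holds with the conclusion $\mathrm{Cov}(\mathcal M,\mathcal D)\ge\kappa$ and $\mathrm{SubOpt}(\hat\pi)\gtrsim HC/(T\kappa)$.

### 4.4 Proof Sketch

We outline Theorem 4.2, writing $\epsilon=C/(T\kappa)$. Full proofs are in Appendix A.

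**Step I. Error at One Stage.** Discarding a $\kappa/2$ fraction of the samples preserves half of the coverage. Apart from noise, the error at stage $h$ is therefore $O(\epsilon\tau_h)$, where $\tau_h$ is the upper $\kappa/2$-quantile of the deviations.

**Step II. Sum of Quantiles.** Coverage implies the hypothesis of Lemma 4.1. Markov's inequality then gives $\sum_h\tau_h\lesssim\Gamma_{\rm lin}(1+W)$.

**Step III. Self-Bounding.** The quantity $W$ is controlled by the total error that we are estimating. Solving the resulting inequality gives the theorem.

## 5 Offline RL in Tabular MDPs

### 5.1 Algorithm: Unweighted MLE

Suppose that each stage has at most $S$ states. Let $\hat P^h(\cdot|z)$ be the empirical distribution of the states observed after $z$ at stage $h$. The learner returns a deterministic optimal policy $\hat\pi$ of $\hat P$, computed by backward induction.

### 5.2 Analysis

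**Theorem 5.1 (Upper Bound).** Let $\iota=\log(2SAHT/\delta)$. With probability at least $1-\delta$, for $\kappa=\kappa(\mathcal D)$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{H\iota}{T\kappa}}+\frac{HS\iota}{T\kappa}+\frac C{T\kappa}\,\Gamma_{\rm tab}.$$

**Theorem 5.2 (Lower Bound).** Let $H\ge8$, $A\ge2$, $\kappa\le1/(16A)$ and $T\kappa\ge4\log(2H/\kappa)$. For every $C$ there are two tabular MDPs, a behavior policy, and adversaries of budget $C$ with the following property. For every learner, in one of the two MDPs, with probability at least $1/4$,
$$\kappa(\mathcal D)\ge\kappa\qquad\text{and}\qquad\mathrm{SubOpt}(\hat\pi)\gtrsim\min\Big\{1,\frac C{T\kappa}\,\Gamma_{\rm tab}\Big\}.$$

The first term of Theorem 5.1 is the uncorrupted rate of Yin et al. (2021) in our normalization. For $A=2$ and $\kappa\asymp1/H$, the theorems lower the previous upper bound by $H^{2/3}$ and raise the previous lower bound by $H^{1/3}$. Linear MDPs are harder because a policy can repeatedly take an action whose effect is known only by extrapolation. Proofs are in Appendix B.

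## 6 Conclusion and Future Work

In linear and tabular MDPs, coverage by trajectories limits how much likelihood-ratio corruption can accumulate, and we have determined the resulting rates up to constants. Three questions remain: (1) the linear rate when $HC>T\kappa$, where we have no matching bounds; (2) the rates when the dimension is also held fixed; and (3) whether the linear rate can be attained efficiently, since Algorithm 1 enumerates the model class.

## A Proof of Linear Setting

### A.1 Proof of Theorem 4.2

Put $\gamma=C/T$ and $\epsilon=\gamma/\kappa$.

**Concentration.** Fix $h$ and functions $f\in[0,1]$ and $g\in[-1,1]$. The variables $f(x_t^{h+1})-P_t^hf$ are martingale differences with conditional range at most one. By Lemma D.1 and (1), inequality (2) holds for $P_*$ at level $\gamma$, except with probability $\delta/(3HT|\mathcal M|^2)$.

Apply this to all tests. Apply it also to $g\equiv1$ and $f=\mathbf 1\{V_M^{h+1}\le j/T\}$, for all $M$, $h$ and $0\le j\le T$. All these inequalities hold together with probability at least $1-\delta$, and we work on that event. Then $M_*$ passes at level $\gamma$, so $\hat M$ does too.

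We may assume that $\epsilon\Gamma_{\rm lin}$ is below a small absolute constant, since otherwise the claim is trivial. In particular $\epsilon\le1/8$. Write
$$V=V_{\hat M},\qquad\rho_h=\rho^h(\hat M,M_*),\qquad R=\sum_h\rho_h.$$
Taking $u=0$ shows that $\|(P_{\hat M}^h-P_*^h)V^{h+1}\|_\infty\le\rho_h$. Backward induction then gives $V_*^1-V^1\le R$ and $V^1-V_{\hat\pi}^1\le R$. Hence $\mathrm{SubOpt}(\hat\pi)\le2R$.

Now fix the data and draw $t$ uniformly from $[T]$. Define
$$Z_h=z_t^h,\qquad X_h=V^h(x_t^h),\qquad Y_h=V^{h+1}(y)\ \text{ with }y\sim P_*^h(\cdot|Z_h),$$
and $Y_0=V^1(x^1)$. Let $m_h$, $\sigma_h$ and $W$ be as in Lemma 4.1.

**Step I.** Let $\tau_h$ be the smallest point of $\{1/T,\dots,1\}$ that is at least
$$\min\Big\{1,\ \sqrt{2\mathbb E\sigma_h^2/\kappa},\ 2\mathbb E\sigma_h/\kappa\Big\}.$$
By Markov's inequality, $\Pr(\sigma_h>\tau_h)\le\kappa/2$.

Consider the test built from $(\hat M,M_*)$ and $\tau_h$, and put $v=\hat{\mathbb E}^hg^2$. The function $(P_{\hat M}^h-P_*^h)f$ lies in $\mathcal L^h$ and has supremum norm $\rho_h$. Therefore
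$$v\ge\kappa\rho_h^2-\tfrac\kappa2\rho_h^2=\tfrac\kappa2\rho_h^2.$$

Wherever $g\ne0$, the deviation of $V^{h+1}$ is at most $\tau_h$ under $P_*^h$. By the definition of $\rho_h$, it is at most $\tau_h+\rho_h$ under $P_{\hat M}^h$. The same bounds hold for $f$, which is a 1-Lipschitz function of $V^{h+1}$. Combining (2) for the two models gives
$$v\le\gamma\rho_h(2\tau_h+\rho_h)+2\sqrt{\iota(v+1/T)/T}.$$
It follows that $v\le2\gamma\rho_h(2\tau_h+\rho_h)+5\iota/T$. With the lower bound on $v$ and $\epsilon\le1/8$, we obtain
$$\rho_h\le16\epsilon\tau_h+\sqrt{20\iota/(T\kappa)}.\tag{3}$$

**Step II.** For a state $y$, the function $\ell=P_*^h(y|\cdot)$ is nonnegative and lies in $\mathcal L^h$. So
$$\kappa\|\ell\|_\infty^2\le\hat{\mathbb E}^h\ell^2\le\|\ell\|_\infty\hat{\mathbb E}^h\ell,$$
which gives $\ell\le\hat{\mathbb E}^h\ell/\kappa$. Summing over states of equal value verifies the hypothesis of Lemma 4.1. That lemma and Cauchy–Schwarz yield
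$$\sum_h\tau_h\lesssim\Gamma_{\rm lin}(1+W)+H/T.\tag{4}$$

**Step III.** At the points $j/T$, the distribution functions of $Y_{h-1}$ and $X_h$ differ by at most $\gamma+\sqrt{2\iota/T}$. By monotonicity, integrating between these points adds at most $1/T$. Hence
$$W_1(Y_{h-1},X_h)\le\xi:=\gamma+3\sqrt{\iota/T}.$$
Since $\mathbb Em_h=\mathbb EY_h$, telescoping gives $\sum_h\mathbb E(X_h-m_h)\le1+H\xi$.

Rewards are nonnegative, so $V^h(x)\ge P_{\hat M}^hV^{h+1}(x,a)$ for every action. Thus $m_h-X_h\le\rho_h$, and
$$\sum_h\mathbb E|X_h-m_h|\le1+H\xi+2R,\qquad W\le1+2H\xi+2R.$$
Summing (3) and using (4), we find
$$R\lesssim\epsilon\Gamma_{\rm lin}\big(1+H\gamma+H\sqrt{\iota/T}+R\big)+H\sqrt{\iota/(T\kappa)}.$$
Because $\epsilon\Gamma_{\rm lin}$ is small, the term containing $R$ can be moved to the left. The term containing $H\sqrt{\iota/T}$ is absorbed by the last term. ∎

### A.2 Proof of Theorem 4.3

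Put $k=9\kappa$, $\ \eta=C/(8kT)$ and $L=1/(48k)\ge2$. Choose
$$N=\max\big\{2,\lfloor\min(L,\sqrt{H/L})\rfloor\big\},\qquad J=\lfloor\min(L/N,H/N^3)\rfloor.$$
Then $J\ge1$, $JN\le L$ and $JN^3\le H$. Moreover,
$$JN^2\ge\tfrac12\min(LN,H/N)\ge\tfrac14\min(H,\sqrt{HL},L^2)\gtrsim\Gamma_{\rm lin}.$$

**Models.** The initial state is $o$. Every later stage contains $o$ and the sites $0,\dots,N$. State $o$ has label $1/2$, and site $i$ has label $i/N$. The only reward is the label at stage $H$.

There are $J$ phases, followed by idle stages. Each phase consists of an entry stage and then the stages of the walk in Lemma C.1. Every state has an action *stay*, which keeps it fixed. At an entry stage, $o$ has an action *enter*, which leads to a uniform site.

At a walk stage with active site $i$ and parameter $p_h$, define
$$\nu=\eta p_h(\delta_{i+1}-\delta_{i-1}),$$
$$\omega=(1-8\eta p_h)\delta_o+2\eta p_h(\delta_{i-1}+\delta_{i+1}+\delta_{N-i+1}+\delta_{N-i-1}).$$
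For $s\in\{-1,0,1\}$, the model $M^s$ has the following further actions:

- *step*, at site $i$, follows the walk;
- *tilt*, at site $i$, has the distribution of *step* plus $s\nu$;
- *probe*, at $o$, has distribution $\omega+s\nu$.

Unspecified actions are copies of *stay* with the same feature. The pairs using *stay*, *enter*, *step* or *tilt* receive distinct unit vectors as features, and
$$\phi(o,\text{probe})=\phi(i,\text{tilt})-\phi(i,\text{step})+\sum_y\omega(y)\,\phi(y,\text{stay}).$$
All three models are linear in these features, and $\|\phi\|_2\le3$.

**Separation.** Let $\Sigma$ be the sum of $p_h$ over all walk stages. Lemma C.1 gives $JN^3/64\le\Sigma\le H/8$. Since $\eta H\le1/72$, we have $8\eta\Sigma\le1/2$.

Let $K\in[0,\Sigma]$ be the sum of $p_h$ over the stages at which a policy uses *tilt* or *probe*. Each such use changes the expected label by $2s\eta p_h/N$, and every other action preserves it. The value of $\pi$ in $M^s$ is therefore
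$$\tfrac12+\frac{2s\eta}N\,\mathbb E^s_\pi K.$$

A policy that never enters and probes whenever possible remains at $o$ with probability at least $1/2$. It thus has $\mathbb E^+K\ge\Sigma/2$. In $M^-$, staying earns $1/2$. For any $\pi$, the trajectory laws under $M^+$ and $M^-$ are within total variation $2\eta\Sigma\le1/4$. Hence
$$\mathrm{SubOpt}^+(\pi)+\mathrm{SubOpt}^-(\pi)\ge\frac{2\eta}N\Big(\frac\Sigma2-\mathbb E_\pi^+K+\mathbb E_\pi^-K\Big)\ge\frac{\eta\Sigma}{2N}\gtrsim\eta\,\Gamma_{\rm lin}.$$

**Data.** We describe the behavior policy by the probability masses it produces in $M^0$. It never probes. At each entry stage it sends mass $16k(N+1)$ from $o$ to the sites. The total sent is at most $24kJN\le1/2$, so at least half the mass remains at $o$.

By Lemma C.1, the most recent entrants alone give every site mass at least $6k$. At the active site, the policy assigns mass $2k$ to each of *step* and *tilt*. All remaining mass stays.

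Lemma C.2 now applies. On its event, every unit feature has frequency at least $k$. Then $\hat{\mathbb E}^h(\theta^\top\phi)^2\ge k\|\theta\|_2^2$, so $\kappa(\mathcal D)\ge k/9=\kappa$. ∎

### A.3 Proof of Proposition 4.4

Put $\eta=C/(8\kappa T)\le1/(8H)$. From the initial state, one action leads to a state $o$, and the other leads to a uniform state in $\{c_0,c_1\}$. These three states have terminal reward $1/2$.

All actions at $c_0$ and $c_1$ return uniformly to $\{c_0,c_1\}$, except one tilted action at $c_0$. In $M^s$ this action has probabilities $(1\pm s\eta)/2$. At $o$, a policy can stay or probe. A probe leads to absorbing states with terminal rewards $1$ and $0$, with respective probabilities $\eta(1+s/2)$ and $\eta(1-s/2)$. Otherwise it remains at $o$.

The models $M^+$ and $M^-$ differ by exactly $\eta$ in total variation at the tilted action and at the probe, and agree elsewhere. So $\mathrm{Cov}(\{M^+,M^-\},\mathcal D)$ is the smallest frequency of the tilted pair over the $n=H-2$ stages where it is available.

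Each probe changes the value by $s\eta/2$. Always probing produces at least $3n/4$ probes in expectation. For any policy, the expected numbers of probes in $M^+$ and $M^-$ differ by at most $\eta n^2\le n/8$. As in Appendix A.2, the two suboptimalities sum to at least $\eta n/4$.

Apply Lemma C.2 with $k=\kappa$ and a behavior policy that goes to $\{c_0,c_1\}$ and gives the tilted pair mass $2\kappa$. ∎

## B Proof of Tabular Setting

### B.1 Proof of Theorem 5.1

Consider a Markov chain $(x^h)$ and functions $f^h\in[0,1]$. Let $b_h=\mathbb E[f^{h+1}(x^{h+1})|x^h]-f^h(x^h)$. We call $\sum_h\mathbb E(b_h)_+$ the *upward drift* of $f$ along the chain.

**Lemma B.1 (Collisions).** Let two Markov chains have marginals $q^h$ and $\tilde q^h$, and let $f$ have upward drifts $D$ and $\tilde D$ along them. Let $v^h(x)$ and $\sigma^h(x)$ be the conditional variance and deviation of $f^{h+1}$ in the first chain, given state $x$. Then
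$$\sum_{h,x}q^h(x)v^h(x)\le1+2D,\qquad\sum_{h,x}q^h(x)\tilde q^h(x)\sigma^h(x)\le3+2D+2\tilde D.$$

*Proof of Theorem 5.1.* Put $n=T\kappa$ and $\epsilon=C/n$. The claim is trivial unless both $\epsilon\Gamma_{\rm tab}$ and $HS\iota/n$ are below a small absolute constant, so we treat that case.

**Concentration.** Let $\bar P^h(\cdot|z)$ be the average of $P_t^h$ over the visits to $z$. Then $|\bar P^h-P_*^h|\le\epsilon^h(z)P_*^h$ at $z$, where $\sum_z\epsilon^h(z)\le\epsilon\le1$. For a fixed $f$, the average of $\mathrm{Var}_{P_t^h}f$ over these visits is therefore at most
$$\bar P^h(f-P_*^hf)^2\le2\,\mathrm{Var}_{P_*^h}f.$$

Apply Lemma D.2 at every $(h,z)$ to $V_*^{h+1}$ and to the indicator of each next state. Use Cauchy–Schwarz over next states to pass from indicators to general functions. With probability at least $1-\delta$, for all $(h,z)$ and all functions $F$,
$$|(\hat P-\bar P)V_*|\lesssim\sqrt{\frac{\iota\,\mathrm{Var}_{P_*}V_*}n}+\frac\iota n,\qquad|(\hat P-\bar P)F|\lesssim\sqrt{\frac{S\iota\,\mathrm{Var}_{P_*}F}n}+\frac{S\iota\|F\|_\infty}n.\tag{5}$$

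**Decomposition.** Let $\hat V$ be the optimal value of $\hat P$. It lies in $[0,1]$, because $\hat P$ uses only transitions that are possible under $P_*$. Put $e^h=(\hat P^h-P_*^h)\hat V^{h+1}$ and $F=\hat V-V_*$.

Let $R$ be the maximum of $\mathbb E\sum_{h\ge h_0}|e^h(z^h)|$ under $P_*$. The maximum is over starting stages $h_0$, starting states, and the two deterministic policies $\pi_*$ and $\hat\pi$. The Bellman equations give
$$F^h\ge e^h+P_*^hF^{h+1}\ \text{ along }\pi_*,\qquad F^h\le e^h+P_*^hF^{h+1}\ \text{ along }\hat\pi.\tag{6}$$
Thus $\|F\|_\infty\le R$. Also $\hat V^1-V^1_{\hat\pi}=\mathbb E_{\hat\pi}\sum_he^h$, so $\mathrm{SubOpt}(\hat\pi)\le2R$.

Assume $R>0$, and fix the chain that attains $R$. Let $q$ denote its marginals, and let $\sigma$ denote the deviations of $\hat V$ along it. The upward drift of $\hat V$ along this chain is at most $R$. Split
$$e=(\bar P-P_*)\hat V+(\hat P-\bar P)V_*+(\hat P-\bar P)F.$$

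**Corruption.** By (1), the first term contributes at most $\epsilon\sum_h\max_xq^h(x)\sigma^h(x)$ to $R$. We bound this sum in two ways.

First, apply Lemma B.1 to two copies of the chain. Since $q\sigma=(q\sigma^2)^{1/3}(q^2\sigma)^{1/3}$, Hölder's inequality gives
$$\sum_h\max_xq\sigma\le H^{1/3}\Big(\sum_{h,x}q\sigma^2\Big)^{1/3}\Big(\sum_{h,x}q^2\sigma\Big)^{1/3}\lesssim H^{1/3}(1+R).$$

Second, let the other chain start from the empirical state distribution at stage $h_0$, choose actions with their empirical frequencies, and move by $\hat P$. Because the data are whole trajectories, its marginals are the empirical state frequencies. These are at least $A\kappa$. Along this chain $\hat V$ has no upward drift, so Lemma B.1 gives
$$A\kappa\sum_{h,x}q\sigma\le3+2R.$$
The first term therefore contributes $O(\epsilon\Gamma_{\rm tab}(1+R))$.

**Noise.** The function $V_*$ has no upward drift, so $\sum q\,\mathrm{Var}_{P_*}V_*\le1$. By (6), one of the functions $(R\pm F)/(2R)$ has upward drift at most $1/2$. Hence $\sum q\,\mathrm{Var}_{P_*}F\le8R^2$. Using (5) and Cauchy–Schwarz, we conclude that
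$$R\lesssim\epsilon\Gamma_{\rm tab}(1+R)+\sqrt{H\iota/n}+R\sqrt{HS\iota/n}.$$
The coefficients of $R$ on the right are small, which proves the theorem. ∎

### B.2 Proof of Theorem 5.2

Let $N=\lfloor\min\{H^{1/3},1/(8A\kappa)\}\rfloor\ge2$ and $\eta=\min\{C/(8\kappa T),10^{-6}/N\}$.

Every initial action leads to a uniform site in $\{0,\dots,N\}$. Every action then follows the walk of Lemma C.1, and any remaining stages are idle. The terminal reward at site $i$ is $i/N$. This defines $M^0$. In $M^s$, action 1 at the active site instead moves up with probability $p_h(1+s\eta)$ and down with probability $p_h(1-s\eta)$.

Let $K$ count the moves made with action 1. The value of $\pi$ in $M^s$ is $\frac12+\frac{s\eta}N\mathbb E_\pi^sK$.

From any history, the expected number of remaining moves is at most $N^2$. To see this, note that the expected increase of $i^2$ for $s\ge0$, or of $(N-i)^2$ for $s=-1$, is at least the probability of a move. Counting pairs of moves then gives $\mathbb E_\pi^sK^2\le3N^4$.

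The KL divergence from the trajectory law of $M^0$ to that of $M^\pm$ is
$$\tfrac12\log\frac1{1-\eta^2}\cdot\mathbb E_\pi^0K\le\eta^2N^2.$$
By Pinsker's inequality, their total variation distance is at most $\eta N$. Cauchy–Schwarz gives
$$|\mathbb E_\pi^\pm K-\mathbb E_\pi^0K|\le\sqrt{2\eta N\cdot6N^4}\le N^2/200.$$

Always taking action 1 gives $\mathbb E^0K\ge N^2/24$, and never taking it earns $1/2$. Hence every $\pi$ satisfies
$$\mathrm{SubOpt}^+(\pi)+\mathrm{SubOpt}^-(\pi)\ge\frac\eta N\Big(\frac{N^2}{24}-\frac{3N^2}{200}\Big)\ge\frac{\eta N}{40}.$$

In $M^0$, every site has mass at least $3/(8(N+1))\ge2A\kappa$. So a behavior policy can give the tilted pair mass exactly $2\kappa$ and every other pair mass at least $2\kappa$. Lemma C.2 with $k=\kappa$ finishes the proof. ∎

## C Proof of Supporting Lemmas

### C.1 Lemmas for Upper Bounds

*Proof of Lemma 4.1.* Put $w_h=W_1(Y_{h-1},m_h)$. We have
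$$\mathbb E\sigma_h^2\le\mathbb EY_h^2-\mathbb Em_h^2\le\mathbb EY_h^2-\mathbb EY_{h-1}^2+2w_h.$$
Summing proves the first claim.

For the second, let $\mathcal G(X)=\mathbb E|X-\tilde X|$, where a tilde denotes an independent copy. Put $G_h=\mathcal G(Y_h)-\mathcal G(m_h)$ and $G_0=0$. Jensen's inequality gives $G_h\ge0$. Since $\mathcal G$ is 2-Lipschitz with respect to $W_1$,
$$\sum_hG_h\le1+2W.\tag{7}$$
Let $\theta=\kappa/8$, and define
$$r_h(v)=\min\{r\ge0:\Pr(|Y_h-v|\le r)\ge\theta\}.$$
This function is 1-Lipschitz, and $r_0(Y_0)=0$.

*Step I: the radius is small on average.* We show that
$$\theta\,\mathbb Er_h(Y_h)\le G_h/2.\tag{8}$$
Drop the index $h$. Let $U$ and $U'$ be the ranks of $m$ and $Y$ in their respective distributions, with ties broken by independent randomness. Both are uniform on $[0,1]$, and $Y=q(U')$ for the quantile function $q$ of $Y$.

We have $\mathcal G(Y)=\mathbb E[Y(4U'-2)]$ and $\mathcal G(m)=\mathbb E[m(4U-2)]$. Given $Z$, the variables $U$ and $Y$ are independent, so $\mathbb E[mU]=\mathbb E[YU]$. Since also $\mathbb E\int_0^Uq=\mathbb E\int_0^{U'}q$, we obtain
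$$G=4\,\mathbb E[q(U')(U'-U)]=4\,\mathbb E\int_{U'}^U\big(q(s)-q(U')\big)\,ds.$$

The last integral is always nonnegative. If $U\ge U'+2\theta$, it is at least $\theta(q(U'+\theta)-q(U'))$. This is at least $\theta r(Y)$, because the interval $[q(U'),q(U'+\theta)]$ has mass at least $\theta$. The case $U\le U'-2\theta$ is symmetric.

By hypothesis, the density of $U'$ given $(Z,U)$ is at most $1/\kappa$. So the joint density of $(U,U')$ is at most $1/\kappa$. Since $U'$ is uniform, the density of $U$ given $U'$ satisfies the same bound. Therefore
$$\Pr(|U-U'|\ge2\theta\mid U')\ge1-4\theta/\kappa=\tfrac12,$$
and $G\ge2\theta\,\mathbb Er(Y)$. This proves (8).

*Step II: deviation beyond the radius increases $\mathcal G$.* Define
$$\Delta(u)=\mathbb E[\,|Y_h-u|\mid Z_h]-|m_h-u|.$$
This function is 2-Lipschitz and satisfies $\Delta(u)\ge\max\{0,\sigma_h-|m_h-u|\}$. Given $Z_h$, an independent copy $\tilde Y_{h-1}$ lies within $r_{h-1}(m_h)$ of $m_h$ with probability at least $\theta$. Hence
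$$\theta\,\mathbb E[\sigma_h-r_{h-1}(m_h)]\le\mathbb E\Delta(\tilde Y_{h-1})\le\mathbb E\Delta(\tilde m_h)+2w_h\le G_h+2w_h.$$
The last step uses $\mathbb E|Y_h-\tilde m_h|\le\mathcal G(Y_h)$, which follows from Jensen's inequality.

Finally, $\mathbb Er_{h-1}(m_h)\le\mathbb Er_{h-1}(Y_{h-1})+w_h$. With (8), this gives
$$\theta\,\mathbb E\sigma_h\le G_h+G_{h-1}/2+3w_h.$$
Summing and using (7) yields $\theta\sum_h\mathbb E\sigma_h\le3/2+6W$. ∎

*Proof of Lemma B.1.* Put $X_h=f^h(x^h)$. The conditional expected increment of $(1-X_h)^2$ is at least $v^h(x^h)-2(b_h)_+$. Summing proves the first claim.

Since $\sum_h\mathbb Eb_h\ge-1$, we have $\sum_h\mathbb E|b_h|\le1+2D$, and likewise for the second chain. Run the two chains independently. By Jensen's inequality, the conditional expected increment of $|X_h-\tilde X_h|$ is always at least $-|b_h|-|\tilde b_h|$. When both chains are at the same state $x$, it equals the conditional expectation of $|X_{h+1}-\tilde X_{h+1}|$. By independence this is at least $\sigma^h(x)$. The expected increments sum to at most $1$, which proves the second claim. ∎

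### C.2 Lemmas for Lower Bounds

**Lemma C.1 (A Walk with One Active Site).** For $N\ge2$ there is a walk on $\{0,\dots,N\}$ with $N^2(N-1)$ stages of the following form. At stage $h$, one interior site is active. From it the walk moves to each neighbor with probability $p_h\le1/8$, and in all other cases it stays. Moreover, $\sum_hp_h\ge N^3/64$. From a uniform start, every site always has mass at least $3/(8(N+1))$, and the expected number of moves is at least $N^2/24$.

*Proof.* Put $m=1/(N+1)$ and $f_i=m\,i(N-i)/(4N^2)\le m/16$. Perform $N^2$ sweeps, each activating the sites $1,\dots,N-1$ in order. Choose $p_h$ so that, from the uniform start, the active site $i$ sends mass $f_i$ to each neighbor.

A full sweep changes each interior mass by $f_{i-1}-2f_i+f_{i+1}=-m/(2N^2)$. Between sweeps, interior masses therefore lie in $[m/2,m]$. During a sweep they are at least $m/2-m/8$. The end sites never lose mass.

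A site has mass in $[m/2,2m]$ when it is activated, so $f_i/(2m)\le p_h\le1/8$. Finally, $N^2\sum_if_i=m(N^3-N)/24$. This gives $\sum_hp_h\ge(N^3-N)/48\ge N^3/64$. It also shows that the expected number of moves is $N(N-1)/12\ge N^2/24$. ∎

**Lemma C.2 (Hiding a Tilt).** Let $Tk\ge4\log(2H/k)$ and $\eta\le\min\{1/2,C/(8kT)\}$. Consider models $M^0,M^+,M^-$ and a behavior policy. Call a pair *used* if it has positive probability under this policy in $M^0$. Suppose that:

1. every used pair has probability at least $2k$;
2. the models agree on used pairs, except for at most one tilted pair per stage, which has probability exactly $2k$ and satisfies $|P^\pm-P^0|\le\eta P^0$;
3. every policy satisfies $\mathrm{SubOpt}^++\mathrm{SubOpt}^-\ge\Delta$.

Then there are adversaries of budget $C$ with the following property. For every learner, in one of $M^\pm$, with probability at least $1/4$, every used pair appears at least $kT$ times and $\mathrm{SubOpt}(\hat\pi)\ge\Delta/2$.

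*Proof.* At the first $\lfloor4kT\rfloor$ visits to each tilted pair, the adversary substitutes $P^0$. Each substitution costs at most $\eta/(1-\eta)\le2\eta$, so the budget is respected.

Let $\mathcal E$ be the event that every used pair appears at least $kT$ times and every tilted pair appears at most $4kT$ times. Each dataset in $\mathcal E$ has the same probability under both corrupted models as under the clean model $M^0$. There are at most $1/(2k)$ used pairs per stage, so Chernoff's bounds give
$$\Pr(\mathcal E)\ge1-(H/k)e^{-kT/4}\ge1/2.$$
Every output of the learner has suboptimality at least $\Delta/2$ in one of the two models. The two probabilities in the conclusion therefore sum to at least $1/2$. ∎

## D Technical Lemmas

**Lemma D.1 (Abbasi-Yadkori et al., 2011, Theorem 1 in dimension one).** Let $\zeta_1,\dots,\zeta_T$ be martingale differences with conditional range at most one, and let $g_t\in[-1,1]$ be predictable. With probability at least $1-\delta$,
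$$\Big(\sum_tg_t\zeta_t\Big)^2\le\frac12\Big(1+\sum_tg_t^2\Big)\log\frac{\sqrt{1+T}}\delta.$$

**Lemma D.2 (Freedman, 1975, with a union bound over the variance).** Let $\zeta_1,\dots,\zeta_T\in[-1,1]$ be martingale differences whose conditional variances sum to $v$. With probability at least $1-\delta$,
$$\Big|\sum_t\zeta_t\Big|\lesssim\sqrt{v\log(2T/\delta)}+\log(2T/\delta).$$
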